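# Centroid Sets for Soft Clusters: Tight Running Times for the Gaussian Mixture NPMLE and Mode Finding Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric maximum likelihood estimator (NPMLE) is a standard way to fit a Gaussian location mixture without fixing the number of components. We study its worst-case complexity in arbitrary dimension. The problem is convex but has a variable for every point of $\mathbb R^d$, and the known algorithms need exponential time to reach inverse-polynomial accuracy. Starting from the "Relax and Merge" framework for fair $k$-means, we construct small approximate centroid sets for the soft clusters of a mixture. They give a randomized algorithm that maximizes the average log-likelihood of any $n$ points, up to additive error $1/\mathrm{poly}(n)$, in time $n^{O(\log\log n)}\mathrm{poly}(d)$. This exponent is optimal: under the randomized Exponential Time Hypothesis, time $n^{o(\log\log n)}$ is impossible even for $d=O(\log n)$. Both bounds also hold for finding the mode of a Gaussian kernel density estimate, which answers a question of Luo, Musco and Widdershoven.

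## 1 Introduction

Gaussian mixtures are a basic model in clustering, density estimation and empirical Bayes inference. When the number of components is prescribed, maximizing the likelihood is NP-hard [TD18].

This paper concerns the **NPMLE** [KW56], which maximizes the likelihood over all mixing distributions. The problem is convex, it has an optimal solution with at most $n$ atoms [Lin83], and its statistical guarantees are strong [JZ09, SG20]. Less is known about computing it. The usual method places the atoms on a grid, whose size is exponential in $d$ [KM14, SGS25]. Polyanskiy and Sellke [PS25] give certified algorithms for $d=1$. Gradient flows [YWR24] apply in any dimension, but come without a worst-case running time. To our knowledge, neither a subexponential algorithm for inverse-polynomial accuracy nor a superpolynomial lower bound was known when $d$ is part of the input.

A closely related problem is **mode finding**, in which one maximizes a given mixture of $n$ Gaussians up to relative error $\epsilon$. Lee et al. [LLM+21] solve it in low dimension through systems of polynomial inequalities, and in high dimension through random projection. The latter takes time $(\log n)^{O(\log^3 n)}$ for constant $\epsilon$, and its exponent grows polynomially in $1/\epsilon$. Luo, Musco and Widdershoven [LMW23] extend the method to other kernels and prove NP-hardness for the box kernel. They leave hardness for the Gaussian kernel open.

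**Why is high dimension difficult?** A mixture assigns every point fractionally to every atom, so its clusters are not Voronoi cells. Fair $k$-means has the same difficulty. Song, Mo, Yang and Ding [SMYD24] overcome it by observing that optimal centers are still centroids. They drop the bound on the number of centers, solve a linear program on an *approximate centroid set* [Mat00], and merge the result into $k$ clusters.

The NPMLE is exactly this kind of relaxation of the $k$-component problem, and its atoms are centroids too. However, the available centroid sets are too large. Matoušek's set is exponential in $d$. The dimension-free alternative lists the means of all $\ell$-tuples of points [IKI94]. It has size $n^\ell$, and its guarantee requires $\ell\approx(\log n)/\epsilon$.

**Key ideas and main results.** A centroid set need not serve all clusters at once. At each step of the convex optimization, one soft cluster matters, namely the one at the mode of the current gradient. We build a tuple for it one point at a time, drawing each point from the soft cluster at the mean of the earlier ones. By the centroid identity, guessing the $(t+1)$-st point costs at most $(\ln n)/t$ in relative entropy, instead of $\ln n$. So $n^{O(\log \ell)}$ tuples replace $n^\ell$.

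A polylogarithmic $\ell$ brings us close enough to the mode that the logarithm of the mixture is concave in all but $O(\log(n/\epsilon))$ directions. Eliminating the concave directions leaves a small polynomial optimization problem. We also prove a matching lower bound, by hiding a 3-CNF formula in a slight perturbation of one Gaussian. Table 1 compares the results.

| Result | Problem | Running time | When $\epsilon=1/n$ |
|---|---|---|---|
| Grids [KM14, SGS25] | NPMLE | exponential in $d$ | exponential in $d$ |
| [LLM+21] | mode | $(\log N)^{O(d)}$ | exponential in $d$ |
| [LLM+21, LMW23] | mode | $\exp(\mathrm{poly}(\epsilon^{-1}\log n))$ | $\exp(\mathrm{poly}(n))$ |
| Theorem 1 | both | $N^{O(\log\log N)}$ | $n^{O(\log\log n)}$ |
| Theorem 2 | both | conditional lower bound | no $n^{o(\log\log n)}$ |

*Table 1: Running times up to polynomial factors, where $N=n/\epsilon$.*

**Other related works.** Our sampling rule combines mean shift [FH75] with MacQueen's running mean [Mac67]; the contribution is its global analysis. The outer loop is the classical vertex direction method (see [Lin83]). The use of real algebraic geometry for mode finding comes from [LLM+21], and our elimination step is a Lyapunov–Schmidt reduction. Packing Boolean variables into blocks is standard in slightly superexponential lower bounds [LMS18]. The fair $k$-means ratio of [SMYD24] has since been improved [CMSD26]. Algorithms that learn a mixture from its own samples, such as [HC26], address a different question, since our data are arbitrary.

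## 2 Preliminaries

**Notations.** The input is a list $P=(p_1,\dots,p_n)$ of $n\ge2$ points of $\mathbb R^d$, possibly with repetitions, and an accuracy $\epsilon\in(0,1/2]$. We set $N=n/\epsilon$ and $K(x,\theta)=e^{-\|x-\theta\|^2/2}$. For a probability measure $G$ on $\mathbb R^d$, let

$$f_G(x)=\int K(x,\theta)\,dG(\theta),\qquad \mathtt{Cost}(G)=-\frac1n\sum_{i=1}^n\ln f_G(p_i)\ \ge 0 .$$

Up to the constant $\frac d2\ln 2\pi$, this is the negative average log-likelihood of a mixture with identity covariance. Any known common covariance reduces to this case by a linear map. We write $\mathrm{KL}$ for relative entropy.

**Problem 1 (NPMLE).** Find a finitely supported $G$ with $\mathtt{Cost}(G)\le OPT+\epsilon$, where $OPT=\inf_{G'}\mathtt{Cost}(G')$.

For $\epsilon=1/n$, this asks for a likelihood within a factor $e$ of the maximum.

**Problem 2 (Mode finding).** Given a probability vector $\lambda$, let $f_\lambda(\theta)=\sum_i\lambda_iK(p_i,\theta)$ and $f^*=\max_\theta f_\lambda(\theta)$. Find an *$\epsilon$-mode*, that is, a point $\theta$ with $f_\lambda(\theta)\ge e^{-\epsilon}f^*$.

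Note that $f^*\ge\max_i\lambda_i\ge1/n$. For a probability vector $\mu$, write $\mathtt{Cen}(\mu)=\sum_i\mu(i)p_i$ and $\mathtt{Var}(\mu)=\sum_i\mu(i)\|p_i-\mathtt{Cen}(\mu)\|^2$. Expanding squares gives the familiar centroid identity.

**Proposition 1.** *For every $\theta$, $\ \sum_i\mu(i)\|p_i-\theta\|^2=\mathtt{Var}(\mu)+\|\theta-\mathtt{Cen}(\mu)\|^2$.*

**Definition 1.** Given $\lambda$, the *soft cluster* at $\theta$ is the probability vector
$$\mu_\theta(i)=\lambda_iK(p_i,\theta)/f_\lambda(\theta).$$
Fix a maximizer $\theta^*$ of $f_\lambda$ and let $\mu^*=\mu_{\theta^*}$. A finite set is an *$r$-approximate centroid set for $\lambda$* if it contains a point within distance $r$ of $\mathtt{Cen}(\mu^*)$.

The two problems are linked by the gradient function

$$\Gamma_G(\theta)=\frac1n\sum_{i=1}^n\frac{K(p_i,\theta)}{f_G(p_i)},$$

which is a multiple of $f_\lambda$ when $\lambda_i\propto1/f_G(p_i)$.

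## 3 The Centroid Set Framework

The algorithm alternates between proposing a location for an atom and updating the weights. Unlike in [SMYD24], the centroid set is rebuilt after each update.

**Theorem 1.** *Problems 1 and 2 can be solved with probability at least $2/3$ in time $N^{O(\log\log N)}$ times a polynomial in the input length.*

Throughout, we use the parameters

$$A=1+\sqrt{2\ln(8N)},\qquad r=\frac1{400A^3},\qquad \ell=\Big\lceil\frac{4\ln n}{r^2}\Big\rceil=O(\log^4N).$$

> **Algorithm 1: Mode**$(P,\lambda,\epsilon,\delta)$
>
> 1. **Sample.** Run $\lceil4(e\ell)^{2\ln n}\ln(1/\delta)\rceil$ independent copies of the following walk, and let $T$ be the set of their endpoints $\theta_\ell$. Write $\theta_t=(p_{i_1}+\dots+p_{i_t})/t$. Draw $i_1$ from $\lambda$, and for $t=1,\dots,\ell-1$ draw $i_{t+1}$ from $\mu_{\theta_t}$.
> 2. **Refine.** Apply the procedure of Lemma 3 to every point of $T$.
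> 3. Return the refined point with the largest value of $f_\lambda$.

### 3.1 Algorithm for Mode Finding

We need three lemmas. Lemma 1 compares the soft cluster at the mode with the other soft clusters. Lemma 2 shows that $T$ is an approximate centroid set. Lemma 3 turns an approximate centroid into an $\epsilon$-mode.

**Lemma 1.** *Let $V=\mathtt{Var}(\mu^*)$. Then*

- *(a) $\mathtt{Cen}(\mu^*)=\theta^*$;*
- *(b) $\mathrm{KL}(\mu^*\|\lambda)+V/2\le\ln n$;*
- *(c) $\mathrm{KL}(\mu^*\|\mu_\theta)\le\|\theta-\theta^*\|^2/2$ for every $\theta$.*

*Proof.* We have $\nabla\ln f_\lambda(\theta)=\mathtt{Cen}(\mu_\theta)-\theta$, and this vanishes at $\theta^*$. That gives (a).

Next, average the identity $\ln(\mu^*(i)/\lambda_i)=-\|p_i-\theta^*\|^2/2-\ln f^*$ over $i\sim\mu^*$. It shows that the left side of (b) equals $\ln(1/f^*)\le \ln n$.

Finally, by (a) and Proposition 1,

$$\mathrm{KL}(\mu^*\|\mu_\theta)=\frac12\sum_i\mu^*(i)\big(\|p_i-\theta\|^2-\|p_i-\theta^*\|^2\big)+\ln\frac{f_\lambda(\theta)}{f^*}=\frac{\|\theta-\theta^*\|^2}2+\ln\frac{f_\lambda(\theta)}{f^*}.$$

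The last term is at most $0$, because $\theta^*$ is a global maximizer. ∎

**Lemma 2.** *One walk ends within distance $r$ of $\theta^*$ with probability at least $\frac14(e\ell)^{-2\ln n}$. Hence $T$ is an $r$-approximate centroid set for $\lambda$ with probability at least $1-\delta$.*

*Proof.* Let $\mathbb P$ be the law of $(i_1,\dots,i_\ell)$ under the walk. Let $\mathbb Q$ be the law of $\ell$ independent draws from $\mu^*$, which is used only in the analysis. By Lemma 1(a),
$$\mathbb E_{\mathbb Q}\|\theta_t-\theta^*\|^2=V/t .$$
The chain rule for relative entropy, followed by Lemma 1(c) and (b), gives

$$
\begin{aligned}
\mathrm{KL}(\mathbb Q\|\mathbb P)&=\mathrm{KL}(\mu^*\|\lambda)+\sum_{t=1}^{\ell-1}\mathbb E_{\mathbb Q}\,\mathrm{KL}(\mu^*\|\mu_{\theta_t})\\
&\le\mathrm{KL}(\mu^*\|\lambda)+\frac V2\sum_{t=1}^{\ell-1}\frac1t\ \le\ (1+\ln\ell)\ln n .
\end{aligned}
$$

Let $E$ be the event $\|\theta_\ell-\theta^*\|\le r$. Since $V/\ell\le2\ln n/\ell\le r^2/2$, Markov's inequality gives $\mathbb Q(E)\ge1/2$. Data processing, applied to the indicator of $E$, yields

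$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\ln\frac1{\mathbb P(E)}-\ln2 .$$

Therefore $\ln(1/\mathbb P(E))\le2(1+\ln\ell)\ln n+\ln4$. The second claim follows from the independence of the walks. ∎

The next lemma is proved in Appendix A.

**Lemma 3.** *There is a deterministic procedure that takes a point $c$ and runs in time $N^{O(\log\log N)}$ times a polynomial in the input length. It returns an $\epsilon$-mode whenever $\|c-\theta^*\|\le r$.*

**Overall time complexity.** Since $\ell=O(\log^4N)$, we have $|T|\le N^{O(\log\log N)}\ln(1/\delta)$ for $\delta\le1/3$. Each walk takes polynomial time. Lemmas 2 and 3 therefore prove Theorem 1 for Problem 2.

### 3.2 Algorithm for the NPMLE

> **Algorithm 2: NPMLE**$(P,\epsilon)$
>
> 1. Let $G$ be the uniform distribution on $P$, and let $\gamma=\epsilon/(16n^2)$.
> 2. Use Algorithm 1 to find an $(\epsilon/2)$-mode $\theta$ for the weights $\lambda_i\propto1/f_G(p_i)$.
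> 3. If $\Gamma_G(\theta)\le1+\epsilon/2$, return $G$. Otherwise replace $G$ by $(1-\gamma)G+\gamma\delta_\theta$ and go to Step 2.

The following lemma is a quantitative form of the classical optimality criterion [Lin83]. We use it again for the lower bound.

**Lemma 4.**

- *(a) For all $G$ and $G'$, $\ \mathtt{Cost}(G)-\mathtt{Cost}(G')\le\ln\int\Gamma_G\,dG'$.*
- *(b) Let $a_i=K(p_i,\theta)/f_G(p_i)$, $B\ge1$ and $0<\eta\le1$. Suppose $\frac1n\sum_i\min(a_i,B)\ge1+\eta$. Then, for $\gamma=\eta/(2B^2)$,*
$$\mathtt{Cost}\big((1-\gamma)G+\gamma\delta_\theta\big)\le\mathtt{Cost}(G)-\frac{\eta^2}{4B^2}.$$

*Proof.* Part (a) is Jensen's inequality applied to $\frac1n\sum_i\ln\big(f_{G'}(p_i)/f_G(p_i)\big)$.

For (b), put $b_i=\min(a_i,B)$, so that $|b_i-1|\le B$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the cost falls by at least

$$\frac1n\sum_i\ln\big(1+\gamma(b_i-1)\big)\ge\gamma\eta-\gamma^2B^2=\frac{\eta^2}{4B^2}.\qquad∎$$

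*Proof of Theorem 1 for Problem 1.* Suppose $\Gamma_G(\theta)>1+\epsilon/2$. Then Lemma 4(b) applies with $B=2n$ and $\eta=\epsilon/2$. Indeed, either no $a_i$ exceeds $2n$, or one term alone makes the truncated average at least $2$. So every update lowers the cost by at least $\epsilon^2/(64n^2)$.

The initial cost is at most $\ln n$, so there are at most $1+64N^2\ln n$ calls to Algorithm 1. Choose $\delta=1/\mathrm{poly}(N)$ so that all of them succeed with probability at least $2/3$. At termination we then have
$$\max_\theta\Gamma_G(\theta)\le e^{\epsilon/2}(1+\epsilon/2)\le e^\epsilon .$$
Lemma 4(a) gives $\mathtt{Cost}(G)\le OPT+\epsilon$. ∎

**Remark 1 (Precision).** It suffices to keep a number of bits polynomial in $N$ and the input length. The bound $\mathtt{Cost}(G)\le\ln n$ keeps every $f_G(p_i)$ at least $n^{-n}$. An exponentially small error in the sampling probabilities is negligible next to the probability in Lemma 2. The thresholds in Appendix A have slack, so approximate eigenvectors suffice there.

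### 3.3 Extension to $k$ Components

The merging argument of [SMYD24] also carries over, because merging cannot increase relative entropy. Let $OPT_k$ be the least cost of a measure with at most $k$ atoms.

**Proposition 2.** *Let $S$ be a $\rho$-approximate set of $k$-means centers for $P$. In time polynomial in the input length and $1/\epsilon$, one can find a measure on $S$ of cost at most $\big(1+(1+\sqrt\rho)^2\big)OPT_k+\epsilon$.*

*Proof.* For every finitely supported $G$ and every row-stochastic matrix $\phi$, Jensen's inequality gives

$$\mathtt{Cost}(G)\le\frac1{2n}\sum_{i,t}\phi(i,t)\|p_i-t\|^2+\frac1n\sum_i\mathrm{KL}\big(\phi(i,\cdot)\,\|\,G\big),$$

with equality for $\phi(i,t)=G(t)K(p_i,t)/f_G(p_i)$. Take $G$ attaining $OPT_k$, together with this $\phi$. Let $\kappa=\frac1{2n}\sum_i\mathtt{dist}(p_i,S)^2$. Since $-\ln f_G(p)\ge\mathtt{dist}(p,\mathrm{supp}\,G)^2/2$, we have $\kappa\le\rho\,OPT_k$.

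Let $\pi(t)$ be the centroid of $P$ with weights $\phi(\cdot,t)$. Move each atom $t$ to the center $s(t)\in S$ nearest to $\pi(t)$, merging the corresponding columns of $\phi$. The relative entropy term does not increase. By Proposition 1, the first term increases by at most
$$\frac1{2n}\sum_{i,t}\phi(i,t)\|\pi(t)-s(t)\|^2 .$$
We have $\|\pi(t)-s(t)\|\le\|\pi(t)-p_i\|+\mathtt{dist}(p_i,S)$. By Minkowski's inequality, the increase is at most $(\sqrt{OPT_k}+\sqrt\kappa)^2$.

To find the weights, run Algorithm 2 from the uniform distribution on $S$, and in Step 2 maximize $\Gamma_G$ over $S$. The initial cost is at most $\kappa+\ln k$, and every measure on $S$ costs at least $\kappa$. So the analysis of Section 3.2 applies. ∎

## 4 A Matching Lower Bound

The randomized Exponential Time Hypothesis (ETH; see [IP01]) implies that no bounded-error algorithm decides 3-SAT on $m$ variables in time $2^{o(m)}$.

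**Theorem 2.** *Under randomized ETH, neither Problem 1 nor Problem 2 with $\epsilon=1/n$ has a bounded-error algorithm running in time $n^{o(\log\log n)}$. This holds even if $d=O(\log n)$, the coordinates have $O(\log n)$ bits, and the weights in Problem 2 are uniform.*

Take a 3-CNF formula with $m$ variables and at most $8m^3$ clauses, where $m$ is large. Set

$$b=\lfloor\tfrac13\log_2m\rfloor,\qquad M=2^b\le m^{1/3},\qquad d=1+\lceil m/b\rceil=\Theta(m/\log m).$$

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, with density $\varphi$. Lemma 5 encodes the formula in a smooth function, and Lemma 6 realizes that function by data.

**Lemma 5.** *There are explicit real trigonometric polynomials $q$ and $\psi$ on $\mathbb R^d$ such that:*

- *(a) $q(0)=0$, $\ |\psi|\le e^d$, and $\mathbb E\,\psi(\theta+Z)=q(\theta)$ for all $\theta$;*
- *(b) if the formula is unsatisfiable, then $q\le0$ everywhere;*
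- *(c) if it is satisfiable, then $q(\theta^\circ)=1$ for some $\theta^\circ\in[-\pi,\pi]^d$.*

*Proof.* Split the variables into $d-1$ blocks of size $b$, padding with dummy variables. Identify the assignments of a block with $a\in\{0,\dots,M-1\}$. Consider the Fejér kernels

$$\Lambda_a(t)=\Big|\frac1M\sum_{j=0}^{M-1}e^{\mathrm ij(t-2\pi a/M)}\Big|^2 .$$

They are nonnegative, they sum to $1$ over $a$, and $\Lambda_a(2\pi a/M)=1$. Their frequencies are smaller than $M$ in absolute value, and the Fourier coefficients of each have $\ell_1$-norm $1$.

Given $\theta$, assign each block $j$ the value $a$ with probability $\Lambda_a(\theta_j)$, independently. Let $W(\theta)$ be the expected number of violated clauses, and define

$$q(\theta)=\tfrac12(1-\cos\theta_d)\,\big(1-W(\theta)\big).$$

Then $q(0)=0$. If the formula is unsatisfiable, then $W\ge1$ everywhere, which gives (b). If it is satisfiable, encode a satisfying assignment in $\theta_1,\dots,\theta_{d-1}$ and put $\theta_d=\pi$. By periodicity, this gives (c).

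A clause meets at most three blocks. Hence $q=\sum_\omega\hat q(\omega)e^{\mathrm i\langle\omega,\cdot\rangle}$, where every frequency satisfies $\|\omega\|^2\le3M^2+1$ and $\sum_\omega|\hat q(\omega)|\le1+8m^3M^3$. Define

$$\psi(x)=\sum_\omega\hat q(\omega)\,e^{\|\omega\|^2/2}\,e^{\mathrm i\langle\omega,x\rangle}.$$

Then $\mathbb E\,\psi(\theta+Z)=q(\theta)$ and $|\psi|\le e^{O(m^{2/3})}\le e^d$. ∎

**Lemma 6.** *Let $n=\lceil e^{1100d}\rceil$. In time $e^{O(d)}$ one can sample points $p_1,\dots,p_n$, of norm at most $25\sqrt d$ and with $O(d)$-bit coordinates, such that with probability $1-o(1)$ the function $\Gamma=\Gamma_{\delta_0}$ satisfies*

$$
\begin{aligned}
\Gamma(\theta)&\le1+e^{-d}q(\theta)+4e^{-200d}&&\text{for all }\theta,\\
\Gamma(\theta)&\ge1+e^{-d}q(\theta)-4e^{-200d}&&\text{for }\|\theta\|\le\pi\sqrt d .
\end{aligned}
$$

*Proof.* By Lemma 5(a), $(1+e^{-d}\psi)\varphi$ is a probability density bounded by $2\varphi$. Draw each point independently as follows: sample $X$ from this density by rejection, and replace it by $0$ if $\|X\|>25\sqrt d$. We have

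$$\Gamma(\theta)=\frac1n\sum_ie^{\langle p_i,\theta\rangle-\|\theta\|^2/2}=\frac1n\sum_ie^{\|p_i\|^2/2}K(p_i,\theta).\tag{1}$$

Since $\varphi(x)e^{\langle x,\theta\rangle-\|\theta\|^2/2}=\varphi(x-\theta)$,

$$\mathbb E\,\Gamma(\theta)=\mathbb E\Big[\big(1+e^{-d}\psi(\theta+Z)\big)\mathbf 1_{\|\theta+Z\|\le25\sqrt d}\Big]+e^{-\|\theta\|^2/2}\Pr\big[\|X\|>25\sqrt d\big].$$

Gaussian concentration gives $\Pr[\|Z\|>21\sqrt d]\le e^{-200d}$. Also $0\le1+e^{-d}\psi\le2$ and $21+\pi<25$. So $\mathbb E\,\Gamma$ satisfies both inequalities with error $2e^{-200d}$.

The kernel $K$ is positive definite, so $K(x,\theta)=\langle\Phi(x),\Phi(\theta)\rangle$ for unit vectors $\Phi(\cdot)$ in a Hilbert space. Put $\xi_i=e^{\|p_i\|^2/2}\Phi(p_i)$. By (1) and Cauchy–Schwarz,

$$\sup_\theta|\Gamma(\theta)-\mathbb E\,\Gamma(\theta)|\le\Big\|\frac1n\sum_i(\xi_i-\mathbb E\xi_i)\Big\|.$$

The right side has second moment at most $e^{625d}/n\le e^{-475d}$. It therefore exceeds $e^{-200d}$ with probability at most $e^{-75d}$.

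Finally, $x\mapsto e^{\|x\|^2/2}K(x,\theta)$ is $e^{O(d)}$-Lipschitz on the ball of radius $25\sqrt d$, uniformly in $\theta$. Rounding the coordinates toward zero to $O(d)$ bits thus changes $\Gamma$ by at most $e^{-200d}$. The rounded sample can be generated in time $e^{O(d)}$, up to total variation error $o(1)$. ∎

*Proof of Theorem 2.* Assume the conclusion of Lemma 6.

If the formula is unsatisfiable, then $\Gamma\le1+4e^{-200d}$ everywhere. By Lemma 4(a), every $G$ satisfies
$$\mathtt{Cost}(G)\ge\mathtt{Cost}(\delta_0)-4e^{-200d}.$$

If it is satisfiable, then $\Gamma(\theta^\circ)\ge1+e^{-d}/2$. Each summand of (1) at $\theta^\circ$ is at most $e^{25\pi d}\le e^{79d}$. Lemma 4(b) with $B=e^{79d}$ and $\eta=e^{-d}/2$ gives
$$OPT\le\mathtt{Cost}(\delta_0)-e^{-160d}/16 .$$

Let $G$ solve Problem 1 with $\epsilon=1/n\le e^{-1100d}$. Then the formula is satisfiable exactly when $\mathtt{Cost}(\delta_0)-\mathtt{Cost}(G)>e^{-180d}$. This can be tested in time polynomial in $n$ and the length of $G$.

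For Problem 2, repeat $p_i$ exactly $\lfloor e^{2d+\|p_i\|^2/2}\rfloor$ times and use uniform weights. There are $e^{\Theta(d)}$ points. By (1), their mixture equals a known multiple of $\Gamma$, up to relative error $e^{-2d}$. At an approximate mode, $\Gamma$ is therefore at least $1+e^{-d}/4$ if the formula is satisfiable, and at most $1+4e^{-200d}$ otherwise.

For either problem, time $n^{o(\log\log n)}=e^{o(d\log d)}=2^{o(m)}$ would contradict randomized ETH. ∎

## 5 Conclusion

Approximate centroid sets become much smaller when they are built for one soft cluster at a time. Under randomized ETH, this determines the complexity of the Gaussian NPMLE and of Gaussian mode finding at accuracy $1/n$: the optimal exponent of $n$ is $\Theta(\log\log n)$. These are worst-case results, and we make no claim of practical efficiency. Two questions remain open. Our lower bound does not cover constant $\epsilon$; is polynomial time possible there? Can the centroid set be constructed deterministically?

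## Appendix A: The Refinement Technique

We use two published facts.

- **Interpolation** [Tre13, Ch. 15]. Interpolation at $s$ Chebyshev nodes of an interval has operator norm at most $1+\frac2\pi\ln s\le2s$ in the supremum norm. On the product grid of a $D$-dimensional cube, the norm is therefore at most $(2s)^D$.
- **Feasibility** [Ren92]. Consider a system of $j$ polynomial inequalities of degree at most $\Delta\ge2$, in $D$ real variables, with $\tau$-bit integer coefficients. Its feasibility can be decided in time $\mathrm{poly}(\tau)\,(j\Delta)^{O(D)}$.

*Proof of Lemma 3.* Translate so that $c=0$, and assume $\|\theta^*\|\le r$. This assumption affects only correctness.

**Step 1: discarding distant points.** Let $g$ be the part of the sum $f_\lambda$ that comes from points with $\|p_i\|\le A$. If $g\equiv0$, return $c$. Every discarded point satisfies
$$K(p_i,\theta^*)\le e^{-(A-1)^2/2}=\frac{\epsilon}{8n}\le\frac{\epsilon f^*}8 .$$
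Hence $g(\theta^*)\ge(1-\epsilon/8)f^*\ge e^{-\epsilon/4}f^*$.

Let $Y$ be a retained point, drawn with probability proportional to $\lambda_iK(p_i,0)$. Then

$$h(z):=\ln\frac{g(z)}{g(0)}=\ln\mathbb E\,e^{\langle Y,z\rangle}-\frac{\langle z,z\rangle}2 .$$

Since $g\le f_\lambda$, it suffices to find a real $z$ with $h(z)\ge h(\theta^*)-3\epsilon/4$.

**Step 2: choosing a subspace.** Let $U$ be spanned by $\mathbb EY$ and by the eigenvectors of $\mathbb E\,YY^{\mathsf T}$ with eigenvalue above $1/8$. This matrix has trace at most $A^2$, so
$$D:=\dim U\le8A^2+1\le9A^2=O(\log N).$$
Let $\Pi$ be the orthogonal projection onto $U^\perp$.

We now allow complex vectors. The form $\langle\cdot,\cdot\rangle$ is extended bilinearly, $\|\cdot\|$ is the Hermitian norm, and $U$ and $U^\perp$ are complexified. Put $\sigma(a)=(\mathbb E|\langle Y,a\rangle|^2)^{1/2}$. Then $\sigma(a)\le A\|a\|$ for all $a$, and $\sigma(a)\le\|a\|/\sqrt8$ for $a\in U^\perp$.

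For $\|z\|\le1/(8A)$ we have $|e^{\langle Y,z\rangle}-1|\le e^{1/8}-1<1/7$. So $h$, defined with the principal logarithm, is holomorphic on a neighborhood of this ball, and $|h|\le1$ on the ball. The weight $w=e^{\langle Y,z\rangle}/\mathbb Ee^{\langle Y,z\rangle}$ satisfies $|w|\le4/3$ there.

Let $\bar y(z)=\mathbb E[wY]$, with Jacobian $J(z)$. By Cauchy–Schwarz,

$$|\langle a,J(z)a'\rangle|=\Big|\mathbb E\big[w\langle Y,a\rangle\langle Y,a'\rangle\big]-\mathbb E\big[w\langle Y,a\rangle\big]\,\mathbb E\big[w\langle Y,a'\rangle\big]\Big|\le\tfrac{28}9\,\sigma(a)\sigma(a').$$

Taking the supremum over unit vectors $a\in U^\perp$ gives

$$\|\Pi J(z)a'\|\le2A\|a'\|\ \text{ for all }a',\qquad\|\Pi J(z)a'\|\le\tfrac12\|a'\|\ \text{ for }a'\in U^\perp.\tag{2}$$

**Step 3: eliminating $U^\perp$.** Let $R=1/(64A^2)$ and $\mathcal B=\{v\in U^\perp:\|v\|\le1/(16A)\}$. For $u\in U$ with $\|u\|<R$, define
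$$\Psi_u(v)=\Pi\,\bar y(u+v),\qquad v\in\mathcal B .$$
Here $\|u+v\|\le1/(8A)$, so (2) applies. Also $\Psi_0(0)=\Pi\,\mathbb EY=0$. Hence $\Psi_u$ is $\frac12$-Lipschitz, and

$$\|\Psi_u(v)\|\le2AR+\tfrac12\|v\|\le\frac1{16A}.$$

Thus $\Psi_u$ has a unique fixed point $v(u)\in\mathcal B$. The iterates started at $0$ are holomorphic in $u$, are real for real $u$, and converge uniformly. It follows that

$$F(u):=h\big(u+v(u)\big)$$

is holomorphic on $\|u\|<R$, with $|F|\le1$.

For real $u$, the function $v\mapsto h(u+v)$ on the real points of $\mathcal B$ has gradient $\Psi_u(v)-v$. It is concave by (2), so $v(u)$ maximizes it.

Take real orthonormal coordinates on $U$, and let $C=[-r,r]^D$. The projection of $\theta^*$ onto $U$ lies in $C$, and $\Pi\theta^*\in\mathcal B$. Therefore

$$\max_CF\ge h(\theta^*).\tag{3}$$

**Step 4: maximizing $F$.** Every $u\in C$ has $\|u\|\le3Ar<R/2$. Cauchy's estimate for $t\mapsto F(tu)$ on $|t|\le2$ bounds the homogeneous part of degree $j$ by $2^{-j}$ on $C$. So the Taylor polynomial of degree less than $s$ is within $2^{1-s}$ of $F$ on $C$.

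Evaluate $F$ to within $2^{-s}$ at the $s^D$ product Chebyshev nodes of $C$. Each value takes $O(s+\log A)$ fixed-point iterations. Let $H$ be the interpolant of these values. Interpolation reproduces the Taylor polynomial, so

$$\max_C|H-F|\le5\,(2s)^D\,2^{-s}\le\epsilon/16$$

for some $s=O(\log^2N)$. Round the coefficients of $H$ to $\mathrm{polylog}(N)$ bits, keeping the total error below $\epsilon/8$.

Whether $H\ge y$ somewhere in a given box is a system of $2D+1$ inequalities of degree at most $sD$. It can be decided in time $(sD)^{O(D)}=N^{O(\log\log N)}$. Bisect first on $y$, and then on the coordinates of the box. After $\mathrm{polylog}(N)$ tests we obtain $\hat u\in C$ with $H(\hat u)\ge\max_CH-\epsilon/4$.

By (3), $F(\hat u)\ge h(\theta^*)-\epsilon/2$. Return $\hat u+\hat v$, where $\hat v$ is an iterate of $\Psi_{\hat u}$ with $h(\hat u+\hat v)\ge F(\hat u)-\epsilon/4$. This meets the requirement of Step 1. ∎
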